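# Mastering multi-player games without the safety vector

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A master plays on behalf of $n$ players against one independent player, in a game given by its payoff tables. Azar, Feige, Feldman and Tennenholtz [AAMAS 2012] proved that the master can guarantee all of his players their product minimax values. Their algorithm needs these values as input, although they are NP-hard to compute, and they asked whether this input can be dropped. We show that for $n=2$ it can: an exactly safe strategy is computable in polynomial time from the game alone. For every $n\ge 2$, the master can efficiently guarantee each player her minimax value plus a $2/n$ fraction of the gap to her product minimax value. For every fixed $n\geq 3$ no larger constant fraction is efficiently attainable, unless every problem in PPAD can be solved in polynomial time on its instances with a unique solution. That possibility is excluded by known cryptographic assumptions. Finally, for fixed $n\ge3$, attaining the full values up to a given additive error is polynomially equivalent to naming the label of some solution of an End-of-Line instance whose solutions carry $n$ possible labels.

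**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Multiagent Systems; F.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Algorithms, Economics, Theory

**Keywords:** Minimax, threat point, mediators, PPAD

## 1. INTRODUCTION

A lawyer who represents several clients, or a broker who trades for several accounts, may be unable to move money from one client to another. Each client will then ask what she personally is promised. A promise is useful only if the representative can work out how to keep it. This paper asks how much can be promised by a representative who is limited to polynomial time.

We use the model of Azar, Feige, Feldman and Tennenholtz [2]. In an $(n+1)$-player game, a *master* $M$ chooses a joint mixed strategy for players $P_1,\dots,P_n$. The *independent* player $I=P_0$ may behave arbitrarily. On her own, $P_i$ can secure her *minimax value* $\underline v_i$, the payoff to which the others can hold her when they correlate. Her *product minimax value* $v_i\geq \underline v_i$ is the payoff to which they can hold her when they randomize independently.

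The main one-shot theorem of [2] (Theorem 3 there) says that $M$ can guarantee all the $v_i$ simultaneously, and can do so in polynomial time *if the $v_i$ are given*. Computing them is NP-hard [5]. Whether $M$ can manage without them was left open in [2].

To measure progress on this question, call a strategy *$\alpha$-safe* if it guarantees every $P_i$ at least $\underline v_i+\alpha(v_i-\underline v_i)$. A $1$-safe strategy always exists, and one can deduce from [2] that a $1/n$-safe strategy is efficiently computable. We locate the threshold at $2/n$.

Our algorithmic result is that a $2/n$-safe strategy can be found exactly, in polynomial time, with no values supplied. For $n=2$ this removes the extra hypothesis from the theorem of [2] altogether. The master thus meets two targets, each of which is NP-hard to compute. For larger $n$, any two players of his choice can receive their product minimax values while the others receive at least their minimax values.

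Our hardness result is that, for each fixed $n\ge3$, no constant $\alpha>2/n$ is attainable in polynomial time. It assumes that some problem in PPAD is hard on instances with a unique solution. Under this assumption, the answer to the question of [2] is positive for two players and negative for three or more.

We also determine the complexity of the case $\alpha=1$ without any assumption. For fixed $n\geq3$, and allowing a given additive error, it is equivalent to the following problem: the solutions of an End-of-Line instance are labeled by $1,\dots,n$, and one must name a label that occurs. We do not prove PPAD-hardness.

The obstacle to proving hardness is that a safe strategy is determined, up to linear programming, by just $n$ numbers, and need not reveal how any player can be punished. We therefore build a zero-sum game in which it is hard even to name a player who *can* be held to zero. Each player copies the others, checks that they agree, and gains by moving slightly away unless they agree on a solution of the End-of-Line instance.

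#### Related work.

Borgs et al. [5] showed that the vector $(v_i)$, the *threat point*, is NP-hard to compute with three players, and Hansen et al. [10] studied its approximability. It is also shown in [5] that finding equilibria of three-player repeated games is PPAD-hard. Such an equilibrium specifies punishments, whereas our hardness applies to finding merely a feasible payoff vector above the threat point. Kontogiannis and Spirakis [12] obtain efficient algorithms by passing to correlated threats, which corresponds to $\alpha=0$. A recent paper [15] studies the uniqueness promise for Nash equilibria. We know of no earlier progress on the question of [2].

Several of our tools come from earlier work. The algorithm combines the selection game of [2] with the "ellipsoid against hope" method of Papadimitriou and Roughgarden [13]. As in Jiang and Leyton-Brown [11], exactness requires cuts of bounded size. The reduction starts from Pure-Circuit [7] and uses the averaging and block-balancing devices of [6]. Its tests are related to the kibitzer of [5] and to copy gadgets for team games [1]. The pruning of prefixes in Section 4.3 is a standard argument for approximable sets [3].

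## 2. SAFETY NOTIONS

Player $P_i$ has a set $A_i$ of $m\ge2$ pure strategies. Sets of unequal size are padded with duplicates. Write $A=A_1\times\dots\times A_n$, and let $u_i(a,a_0)$ be the payoff to $P_i$, extended to mixed strategies by expectation. In algorithmic statements payoffs are rational, and *polynomial* means polynomial in $m^n$ and their bit length.

A strategy $\mu\in\Delta(A)$ for $M$ *guarantees* $P_i$ the amount
$$g_i(\mu)=\min_{a_0\in A_0}u_i(\mu,a_0),$$
which is concave in $\mu$. For a vector $w$, we say that $\mu$ *secures* $w$ if $g_i(\mu)\ge w_i$ for all $i\in[n]$. Given a rational $w$, linear programming finds such a $\mu$ if one exists [2, Theorem 1].

We use three values. Each is the minimum, over a class of mixed strategies of the other $n$ players, of the best response payoff of $P_i$.

- **Minimax value $\underline v_i$.** The other players may correlate arbitrarily.
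- **Product minimax value $v_i$.** The other players are mutually independent.
- **Ordered minimax value $o_i$.** Players $P_1,\dots,P_{i-1}$ may correlate with each other. This group and the individual players $P_{i+1},\dots,P_n,P_0$ are mutually independent.

Clearly $\underline v_i\le o_i\le v_i$, and $o_i=v_i$ for $i=1,2$. For $n\geq 2$, computing any one $o_i$ is NP-hard. Indeed, if $u_i$ depends only on $P_i$, $P_0$ and one more player, then $o_i$ is a three-player threat value [5].

For $\alpha\in[0,1]$, a strategy is **$\alpha$-safe** if it secures $(1-\alpha)\underline v+\alpha v$. It is $\alpha$-safe *up to $\varepsilon$* if it secures this vector with $\varepsilon$ subtracted from every coordinate.

The baseline $\alpha=1/n$ is obtained as follows. Compute $\underline v$ by linear programming. For each $i$, maximize $g_i$ subject to securing $\underline v$. The optimum is at least $v_i$ by [2, Theorem 3]. Now average the $n$ strategies.

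### 2.1 Complexity notions

An End-of-Line instance describes, by circuits, a directed graph with in-degrees and out-degrees at most one, together with a source. A solution is a sink or another source. PPAD consists of the NP search problems that reduce to End-of-Line in polynomial time.

**Assumption U.** *Some problem in PPAD has no polynomial time algorithm that solves all of its instances with exactly one solution.*

This assumption implies that PPAD is hard, and we do not know the converse. It follows from subexponentially secure indistinguishability obfuscation and injective one-way functions, because the hard instances of Bitansky, Paneth and Rosen [4] have a unique solution (see [14]).

**$k$-Label problem.** The input is an End-of-Line instance and a circuit that assigns every vertex a label in $[k]$. A label is *present* if some solution carries it, and *absent* otherwise. The task is to output a present label.

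Under Assumption U this problem is hard for every $k\ge2$, since a unique solution can be read off one bit at a time.

## 3. GUARANTEES WITHOUT THE SAFETY VECTOR

### 3.1 Algorithmic results

**THEOREM 1.** *For every $n\ge2$, given only the game, one can find in polynomial time a rational strategy for $M$ that secures $(o_1,\dots,o_n)$. In particular, it guarantees $P_1$ and $P_2$ their product minimax values, and all other players their minimax values.*

**COROLLARY 2.** *For every $n\geq2$, a $2/n$-safe strategy can be found in polynomial time from the game alone. For $n=2$ it guarantees both players their full product minimax values.*

**PROOF.** Apply Theorem 1 to each of the $n$ cyclic orders of the players, and average the resulting strategies. Every player is first in one order and second in another. The claim follows from the concavity of $g_i$. □

### 3.2 Securing an unknown vector

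In the selection game of [2], $I$ chooses both a strategy and a player to attack. Let $q\in\Delta([n]\times A_0)$ be a mixed strategy of this kind. Let $\lambda_i=\lambda_i(q)$ be the probability of attacking $P_i$, and let $y_i\in\Delta(A_0)$ be the conditional strategy (a fixed pure strategy if $\lambda_i=0$). Put
$$h_i(a)=u_i(a,y_i),\qquad \phi(q)=\max_{a\in A}\sum_{i,a_0}q(i,a_0)u_i(a,a_0)=\max_{a\in A}\sum_i\lambda_ih_i(a).$$
By the minimax theorem,
$$b\text{ can be secured}\iff \lambda(q)\cdot b\le\phi(q)\ \text{ for all }q. \tag{1}$$

An *estimator* for a real vector $w$ is a procedure that, given the game and a rational $q$, returns a rational vector $b$ with
$$b\ge w\qquad\text{and}\qquad\lambda(q)\cdot b\le\phi(q).$$
An estimate may overshoot $w$ by a lot, and it need satisfy only one of the inequalities in (1). Nevertheless, estimates suffice.

**LEMMA 3.** *Given an estimator for $w$ whose outputs have polynomial size, a strategy securing $w$ can be found in polynomial time with polynomially many calls to the estimator.*

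**PROOF.** We use two facts from [9, Chapter 6]. First, a rational point of a rational polytope can be written in polynomial time as a convex combination of vertices. Second, emptiness of a rational polyhedron can be decided deterministically in polynomial time from a separation oracle and a bound on the size of each defining inequality.

Let $R$ be the largest payoff, and consider the polytope
$$Q=\{(q,t): q\in\Delta([n]\times A_0),\ \phi(q)\le t\le R\}.$$
It has an explicit description of polynomial size, so its vertices have polynomial size. We call the estimator only at vertices of $Q$. Hence one polynomial $\sigma$ bounds the size of every coordinate of every estimate. Fix $\gamma=2^{-\mathrm{poly}}$ so that, for every vertex $(q,t)$ and every $b$ with coordinates of size at most $\sigma$, the number $\lambda(q)\cdot b-t$ is either nonpositive or at least $\gamma$.

Run the emptiness algorithm with the following oracle. If the query $(q,t)$ lies outside $Q$, return a violated inequality of $Q$. Otherwise write it as a convex combination $\sum_j\beta_j(q^j,t^j)$ of vertices. Obtain an estimate at each $q^j$, and let $b$ be the coordinatewise minimum of these estimates. Then $b\ge w$, and
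$$\lambda(q)\cdot b=\sum_j\beta_j\,\lambda(q^j)\cdot b\le\sum_j\beta_j\phi(q^j)\le t.$$
Return the inequality $\lambda(q')\cdot b-t'\ge\gamma$ in the variables $(q',t')$. It is violated by the query, and its size is bounded independently of the query.

Every query is rejected, so the run is a valid run on the empty polyhedron. It therefore stops in polynomial time and reports emptiness. It is also a valid run on the polyhedron defined by the returned inequalities, so that polyhedron is empty. As $Q$ is nonempty, at least one estimate was obtained.

Let $\hat b\ge w$ be the coordinatewise minimum of all the estimates. Suppose that $\hat b$ cannot be secured. By (1), the linear function $\lambda(q)\cdot\hat b-t$ is positive somewhere on $Q$, and hence at least $\gamma$ at some vertex. Since $\lambda\geq0$ and every $b$ used above is at least $\hat b$, this vertex satisfies all the returned inequalities. This is a contradiction. So $\hat b$ can be secured, and linear programming finds a strategy that does so. □

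**PROOF OF THEOREM 1.** We give a polynomial time estimator for $o$. Given $q$, process the players in the order $i=n,n-1,\dots,1$. With $x_{i+1},\dots,x_n$ already chosen, solve the two-player zero-sum game
$$b_i=\max_{x_i\in\Delta(A_i)}\ \min_{a_1,\dots,a_{i-1}}h_i(a_1,\dots,a_{i-1},x_i,x_{i+1},\dots,x_n),$$
and let $x_i$ be the strategy in an optimal vertex of its linear program.

By the minimax theorem, some correlated strategy of $P_1,\dots,P_{i-1}$, together with $x_{i+1},\dots,x_n,y_i$, holds $P_i$ to $b_i$. Thus $b_i\ge o_i$. The final product strategy $x$ satisfies $h_i(x)\ge b_i$ for all $i$. Hence $\lambda\cdot b\le\sum_i\lambda_ih_i(x)\le\phi(q)$.

It remains to bound the sizes of the numbers. Clear denominators, and suppose that the current payoffs are integers of absolute value at most $2^\ell$, with $\ell\geq1$. By Cramer's rule, $x_i$ has a common denominator of at most $(m+1)!\,2^{m\ell}$. Substituting $x_i$ and clearing this denominator replaces $\ell$ by at most $m^5\ell$. The total growth is a factor of at most $(m^n)^5$, which is polynomial. Lemma 3 completes the proof. □

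### 3.3 A note on the existential guarantee

We stop at $\alpha=1$ for a reason. No promise that depends only on a player's own payoffs can exceed $v_i$, even if the other players receive just their minimax values.

**PROPOSITION 4.** *Let $n\geq2$. For every $u_1$ there are real payoffs $u_2,\dots,u_n$ such that $g_1(\mu)\le v_1$ whenever $g_j(\mu)\geq\underline v_j$ for all $j\geq2$.*

**PROOF.** Let $x_2,\dots,x_n,x_0$ be independent strategies that hold $P_1$ to $v_1$. Define
$$f_j(a)=u_1(a_1,\dots,a_j,x_{j+1},\dots,x_n,x_0),$$
and set $u_j=f_{j-1}-f_j$ for $j\geq2$. Playing $x_j$ gives $P_j$ exactly $0$ against every profile, so $\underline v_j\ge0$. Summing the inequalities $u_j(\mu)\geq0$ gives $g_1(\mu)\le f_n(\mu)\le f_1(\mu)\le v_1$. □

## 4. COALITIONS OF THREE OR MORE PLAYERS

### 4.1 Hardness results

In the two theorems below, payoffs are normalized to $[0,1]$.

**THEOREM 5.** *Fix $n\ge3$ and $\alpha\in(2/n,1]$. Under Assumption U, no algorithm finds a strategy that is $\alpha$-safe up to $\varepsilon$ in time polynomial in the size of the game and $1/\varepsilon$. This holds even for games whose payoffs do not depend on $I$.*

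**THEOREM 6.** *Fix $n\geq3$. Finding a strategy that is $1$-safe up to $\varepsilon$, with $\varepsilon$ given in binary, is equivalent to $n$-Label under polynomial time Turing reductions. The reduction from $n$-Label needs only an inverse polynomial $\varepsilon$, and games that are constant-sum among $P_1,\dots,P_n$ and do not depend on $I$.*

Both theorems rest on the following construction.

**PROPOSITION 7.** *Fix $k\geq3$. From a $k$-Label instance one can build in polynomial time a $k$-player zero-sum game, with polynomially bounded payoffs, in which player $i$ has product minimax value at least $1$ whenever label $i$ is absent.*

### 4.2 Zero-sum games with a hidden loser

We prove Proposition 7 in three steps. The first expresses the labels as linear functions of approximate fixed points.

A Pure-Circuit instance consists of nodes and gates, each node being the output of exactly one gate. A solution assigns each node a value in $\{0,1,\bot\}$, subject to two rules.

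- A NOR gate has two inputs. Its output must be $1$ if both inputs are $0$, and $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

Finding a solution is PPAD-complete [7, Theorem 2.1].

For an affine map $L:\mathbb R^D\to\mathbb R^D$, let $F(z)$ be $L(z)$ with every coordinate truncated to $[0,1]$. Call $z$ *$\rho$-fixed* if $z\geq0$ and $\|F(z)-z\|_\infty\le\rho$.

**LEMMA 8.** *From a $k$-Label instance one can build in polynomial time an affine map $L$, linear functions $t_1,\dots,t_k$ with $\sum_it_i=0$, and a number $\rho>0$, such that $t_i(z)\ge1/2$ for every $\rho$-fixed $z$ and every absent label $i$. All coefficients, and $1/\rho$, are polynomially bounded.*

**PROOF.** Reduce the End-of-Line instance to a Pure-Circuit instance with $d$ nodes. Encode an assignment by two bits per node, indicating whether its value is $0$ and whether it is $1$. Compose the decoding map of the reduction with the labeling circuit. This gives a polynomial size Boolean circuit $C$ of NOR gates with $k$ outputs. On any Pure-Circuit solution exactly one output is $1$, and its index is a present label.

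Let $N=10kd$, $\rho=1/(10N)$, and $\theta_s=s\rho$ for $s\in[N]$. The map $L$ has three kinds of coordinates.

1. There is one coordinate for each Pure-Circuit node. The output of a NOR gate with inputs $u,u'$ gets the function $2-4(z_u+z_{u'})$. The two outputs of a PURIFY gate with input $u$ get $5z_u-1$ and $5z_u-3$.
2. For each node $u$ and each $s\in[N]$ there are two *comparators*, with functions $\frac12+\frac2\rho(\theta_s-z_u)$ and $\frac12+\frac2\rho(z_u-1+\theta_s)$.
3. For each $s$ there is a copy of $C$ whose inputs are the comparators with index $s$. Each gate is a coordinate with the NOR function of item 1.

Let $z$ be $\rho$-fixed. A coordinate is within $\rho$ of $1$ when its function is at least $1$, and within $\rho$ of $0$ when its function is at most $0$.

For a given $s$, read node $u$ as $0$ if $z_u\le\theta_s$, as $1$ if $z_u\ge1-\theta_s$, and as $\bot$ otherwise. Since $\rho\le\theta_s\le1/10$, this reading is a solution. Indeed, the NOR function exceeds $1$ if both inputs are at most $1/10$, and is negative if one input is at least $9/10$. Both PURIFY functions are negative if $z_u\le1/10$, and both exceed $1$ if $z_u\geq9/10$. In any case the first exceeds $1$ if $z_u\geq1/2$, and the second is negative if $z_u\le1/2$.

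Call $s$ *good* if every node $u$ has $z_u$ at distance at least $\rho/4$ from both $\theta_s$ and $1-\theta_s$. Each node spoils at most one $s$, so at most $d$ indices are not good. For a good $s$, the comparators encode the above solution to within $\rho$. By induction over the gates, copy $s$ of $C$ then computes its output on this solution to within $\rho$.

Let $p_i(z)$ be the average over $s$ of the $i$th output coordinate of copy $s$. All coordinates lie in $[0,1+\rho]$, so
$$\sum_jp_j(z)\ge(1-d/N)(1-\rho)\ge0.89 .$$
If $i$ is absent, then $kp_i(z)\le k(\rho+d/N)\le0.11$. The functions $t_i=\sum_jp_j-kp_i$ are therefore as required. □

The second step moves to a simplex. For an $r\times r$ matrix $B$ and $x\in\Delta([r])$, define
$$\mathrm{reg}(x)=\max_c(Bx)_c-x^{\mathsf T}Bx\ \geq 0.$$

**LEMMA 9.** *From a $k$-Label instance one can build in polynomial time a matrix $B\in[-1,1]^{r\times r}$, vectors $\tau_1,\dots,\tau_k\in[-1,1]^r$ with $\sum_i\tau_i=0$, and an inverse polynomial $\gamma\in(0,1]$, such that*
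$$\mathrm{reg}(x)+\tau_i\cdot x\ge\gamma\qquad\text{for every }x\in\Delta([r])\text{ and every absent label }i. \tag{2}$$

**PROOF.** Take $L,t_i,\rho$ from Lemma 8, with $L$ of dimension $D$. Let $r=2D$, and index $x$ by pairs $(c,\beta)\in[D]\times\{0,1\}$. Put
$$z_c=Dx_{c,1},\qquad s_c=D(x_{c,0}+x_{c,1})-1.$$
Then $0\le z_c\le1+s_c$ and $z\in[0,D]^D$. Let $\Lambda\ge1$ be a polynomial bound on all $|L_c|$ and $|t_i|$ over $[0,D]^D$, and let $W=D\Lambda^2/(2\rho^2)$. Affine functions are linear on the simplex, so we may define $B$ and $\tau_i$ by
$$(Bx)_{c,\beta}=\beta D\,(L_c(z)-z_c)-WDs_c,\qquad \tau_i\cdot x=\frac{\rho^2}{4\Lambda}\,t_i(z).$$

Write $L_c,F_c$ for $L_c(z),F_c(z)$. Let $x'$ be the distribution with $x'_{c,1}=F_c/D$ and $x'_{c,0}=(1-F_c)/D$. Then
$$\mathrm{reg}(x)\ge(x'-x)^{\mathsf T}Bx=\sum_c\Big[(F_c-z_c)^2+(F_c-z_c)(L_c-F_c)+Ws_c^2\Big].$$
The middle term is nonnegative if $L_c\le1$. Otherwise it equals $(1-z_c)(L_c-1)\ge-\Lambda|s_c|$. Since $Ws_c^2-\Lambda|s_c|\ge-\Lambda^2/(4W)$, we obtain
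$$\mathrm{reg}(x)\ge\|F(z)-z\|_2^2-\rho^2/2.$$

If $z$ is not $\rho$-fixed, the left side of (2) is at least $\rho^2/2-\rho^2/4$. If $z$ is $\rho$-fixed, it is at least $\rho^2/(8\Lambda)$ by Lemma 8. So (2) holds with $\gamma=\rho^2/(8\Lambda)$. Finally, divide $B$, the $\tau_i$ and $\gamma$ by a polynomial bound on the entries. □

The third step builds the game.

**PROOF OF PROPOSITION 7.** Take $B,\tau_i,\gamma$ from Lemma 9, and set
$$\kappa=k-1,\qquad \eta=\frac{\gamma}{6\kappa r^2},\qquad K=2\kappa^2r^2 .$$
A pure strategy of player $i$ consists of an index $c_i\in[r]$ and one *test* for each pair $j<l$ of other players. A test is either *pass*, which is worth $0$, or a choice of $c\in[r]$ and a sign, which is worth
$$\pm\big(\mathbf 1[c_j=c]-\mathbf 1[c_l=c]\big)-\eta.$$
Let $T_{i,jl}=T_{i,lj}$ denote the worth of this test. As $k$ is fixed, there are polynomially many pure strategies. The payoff to player $i$ is
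$$\sum_{\{j,l\}}\big(B_{c_ic_j}+B_{c_ic_l}-B_{c_jc_l}-B_{c_lc_j}\big)+K\sum_{\{j,l\}}\Big(T_{i,jl}-\tfrac12T_{j,il}-\tfrac12T_{l,ij}\Big)+\frac\eta k\sum_{j=1}^k\tau_i(c_j),$$
where $\{j,l\}$ ranges over pairs of players other than $i$. The first two parts cancel within each triple of players. The third part sums to zero over $i$. So the game is zero-sum.

Let $i$ be absent, and fix independent mixed strategies for the other players. Let $x_j$ be the distribution of $c_j$, let $\bar x$ be the average of the $\kappa$ vectors $x_j$ with $j\ne i$, and let $d_j=x_j-\bar x$. Let $e$ be a unit vector that maximizes $e^{\mathsf T}B\bar x$. Player $i$ responds by using a best test on every pair and drawing $c_i$ from
$$x_i=\bar x+\frac\eta\kappa(e-\bar x).$$
We bound the expectations of the three parts of her payoff.

*The tests.* Define the convex function $\psi(w)=\max(0,\|w\|_\infty-\eta)$, and put $\Psi=\sum_{\{j,l\}}\psi(x_j-x_l)$. The tests of player $i$ have total expected worth $\Psi$. By independence, $\mathbf E[T_{j,il}]\le\psi(x_i-x_l)$. For $j\neq i$,
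$$x_i-x_j=\frac1\kappa\Big(\eta(e-\bar x)+\sum_{l\ne i,j}(x_l-x_j)\Big)$$
is an average of $\kappa$ vectors, and $\psi$ vanishes on the first of them. Convexity gives $\sum_{j\ne i}\psi(x_i-x_j)\le2\Psi/\kappa$. Hence the second part is at least
$$K\Big(\Psi-\frac{\kappa-1}2\cdot\frac{2\Psi}\kappa\Big)=2\kappa r^2\Psi.$$

*The matrix terms.* Using independence and $\sum_{j\ne i}d_j=0$, the first part equals
$$\kappa(\kappa-1)(x_i-\bar x)^{\mathsf T}B\bar x+\sum_{j\ne i}d_j^{\mathsf T}Bd_j=(\kappa-1)\,\eta\,\mathrm{reg}(\bar x)+\sum_{j\ne i}d_j^{\mathsf T}Bd_j .$$
Let $\delta=\max_{j,l\ne i}\|x_j-x_l\|_\infty$. Then $\delta\le\eta+\min(1,\Psi)$, so $\delta^2\le2\eta^2+2\Psi$. Also $|d_j^{\mathsf T}Bd_j|\le r^2\delta^2$. As $\kappa\geq2$, the first part is at least
$$\eta\,\mathrm{reg}(\bar x)-2\kappa r^2(\eta^2+\Psi).$$

*The label terms.* The third part equals
$$\eta\,\tau_i\cdot\bar x+\frac{\eta^2}{k\kappa}\,\tau_i\cdot(e-\bar x)\ \ge\ \eta\,\tau_i\cdot\bar x-\eta^2 .$$

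When the three bounds are added, the terms in $\Psi$ cancel. By (2), player $i$ receives at least
$$\eta\gamma-3\kappa r^2\eta^2=\eta\gamma/2.$$
Multiplying all payoffs by $2/(\eta\gamma)$ proves the proposition. □

### 4.3 Proof of the threshold

**PROOF OF THEOREM 5.** Suppose that such an algorithm exists. Consider an instance of a PPAD problem that has a unique solution $s^*$, padded to a known polynomial length. Reduce it to End-of-Line, so that every End-of-Line solution decodes to $s^*$.

We first solve an elimination task: given $n$ distinct strings $\pi_1,\dots,\pi_n$ of equal length, name one that is not a prefix of $s^*$.

For each triple $J\subseteq[n]$, label a vertex by the least $i\in J$ such that $\pi_i$ is not a prefix of the string to which the vertex decodes. Let $H_J$ be the three-player game that Proposition 7 builds from this labeling, played by the members of $J$.

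Now define a game for $P_1,\dots,P_n$ on which $I$ has no influence. Each player either *stays out*, or *enters* and chooses a pure strategy in $H_J$ for every triple $J$ containing her. A player who stays out receives $0$. If $S$ is the set of entrants, then $i\in S$ receives $1/|S|$ plus her payoffs in all games $H_J$ with $i\in J\subseteq S$. For fixed $n$ this game has polynomial size and polynomially bounded payoffs. The payoffs always sum to at most $1$, and $\underline v_i\ge0$ for all $i$.

Suppose that $\pi_i$ is a prefix of $s^*$, so that label $i$ is absent for every triple containing $i$. We claim that $v_i\geq1/2$. Fix independent strategies for the other players. Let $p_j$ be the probability that $P_j$ enters, and let $X$ be the number of entrants other than $P_i$. Conditioned on both $P_j$ and $P_l$ entering, their strategies in $H_{\{i,j,l\}}$ are still independent. By Proposition 7, $P_i$ has a response to these conditional strategies worth at least $1$. She enters and uses such a response in every triple with $p_jp_l>0$. Her expected payoff is at least
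$$\mathbf E\Big[\frac1{X+1}\Big]+\sum_{\{j,l\}}p_jp_l=\mathbf E\Big[\frac1{X+1}+\binom X2\Big]\ge\frac12,$$
since the expression in the last expectation is at least $1/2$ for every integer $X\geq0$. This proves the claim.

Normalize the payoffs, and run the assumed algorithm with an inverse polynomial $\varepsilon$ for which the error on the original scale is less than $\alpha/2-1/n$. If $\pi_i$ is a prefix of $s^*$, then $P_i$ receives more than $1/n$. But some player $P_j$ receives at most $1/n$, and we can find her by computing the expected payoffs. Then $\pi_j$ is not a prefix of $s^*$.

To recover $s^*$, maintain a list of at most $n-1$ strings of equal length, one of which is a prefix of $s^*$. Start with the empty string. In each round, extend every string by $0$ and by $1$, and apply elimination until at most $n-1$ strings remain. At full length, check which candidate is a solution. This takes polynomial time, contrary to Assumption U. □

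### 4.4 Proof of the equivalence

**PROOF OF THEOREM 6.** Given an $n$-Label instance, build the game of Proposition 7 with $k=n$, and add an independent player with no influence. Normalize the payoffs, and choose an inverse polynomial $\varepsilon$ that corresponds to an error of $1/2$ on the original scale. On that scale, a strategy that is $1$-safe up to $\varepsilon$ gives at least $1/2$ to every player whose label is absent. The payoffs sum to zero, so some player receives at most $0$. Her label is present.

For the converse, we use an $n$-Label oracle to build an estimator for $v-\varepsilon\mathbf 1$, and apply Lemma 3. Given $q$, consider the $n$-player game with payoffs $h_1,\dots,h_n$ from Section 3.2. Finding an $(\varepsilon/2)$-Nash equilibrium of this game, with $\varepsilon$ in binary, is in PPAD [6, 8]. So we can build an End-of-Line instance whose solutions decode to such equilibria. For each such equilibrium $x$, the independent strategies $x_{-i}$ and $y_i$ show that
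$$v_i\le h_i(x)+\varepsilon/2\qquad\text{for all }i. \tag{3}$$

We maintain a vector $b\ge v-(\varepsilon/2)\mathbf 1$, starting with $b=\mathbf 1$. Let $\delta=\lambda\cdot b-\phi(q)$, which is initially at most $1$. While $\delta>\varepsilon/2$, define
$$b_i'=b_i-\frac{\delta}{n\lambda_i}\qquad\text{for each $i$ with }\lambda_i>0.$$
For every profile $x$,
$$\sum_{i:\lambda_i>0}\lambda_ib'_i\ \ge\ \phi(q)\ \ge\ \sum_{i:\lambda_i>0}\lambda_ih_i(x),$$
so some $i$ with $\lambda_i>0$ has $h_i(x)\le b_i'$. Label each End-of-Line solution by the least such $i$ for the equilibrium to which it decodes. This labeling has a polynomial size circuit.

Ask the oracle for a present label $i$, and replace $b_i$ by $b'_i$. By (3) the invariant is preserved, and $\delta$ is multiplied by $1-1/n$. After $O(n\log(2/\varepsilon))$ steps we have $\delta\le\varepsilon/2$, and all numbers have polynomial size. The vector $b-(\varepsilon/2)\mathbf 1$ is then a valid estimate for $v-\varepsilon\mathbf 1$. □

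The number of favored players in Theorem 1 is also optimal under Assumption U. Adding players with no influence to the three-player game of Proposition 7 shows that, for any fixed $n\geq3$, the master cannot efficiently guarantee three specified players their product minimax values.

## 5. CONCLUSION

We have determined how much of the guarantee of [2] survives when the master is not told the safety vector.

- For every $n\geq 2$, he can efficiently guarantee each player her minimax value plus a $2/n$ fraction of the gap to her product minimax value. With two players nothing is lost.
- For every fixed $n\ge3$, this fraction is optimal under Assumption U. Unconditionally, attaining the full values up to a given additive error is equivalent to $n$-Label.

Our reductions use an inverse polynomial additive error. They leave open whether, for payoffs in $[0,1]$ and $n\geq3$, every constant additive error can be achieved in polynomial time.
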